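# On efficient recursive estimation in non-regular families of finite Hellinger dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian (1978) obtained asymptotically efficient recursive estimates from local differentiability conditions and an auxiliary consistent estimate. We replace both by conditions on the Hellinger distance which allow jumps, cusps and moving supports. The observations are independent and identically distributed, the family is a countable union of totally bounded sets, and $b_n$ bits may be stored after $n$ observations. If $b_n/\log n\to\infty$, a single recursion is asymptotically sufficient at every point at which the family has finite metric dimension. If the parameter set is bounded and open in $R^m$, and the Hellinger distance is comparable to a power of the Euclidean distance, an explicit recursive estimate is asymptotically equivalent to the Bayes estimate. The condition on $b_n$ cannot be weakened in general. For a class of location families with a cusp, a recursive estimate that is locally asymptotically minimax for squared error exists if and only if $b_n/\log n\to\infty$. For piecewise log-Lipschitz location families with jumps, $O(\log n)$ bits suffice. Computing time is not restricted.

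## 1. Introduction

Our subject is estimation from observations which arrive one at a time and cannot all be stored. The model is as follows.

**1.1. Assumption.** For each $\delta$ in a set $\Theta$, $Q_\delta$ is a probability with density $f_\delta$ with respect to a $\sigma$-finite measure $\nu$. Under $P_\theta$, the observations $Y_1,Y_2,\dots$ are independent with distribution $Q_\theta$. The set $\Theta$ is the union of sets $\Theta_1\subset\Theta_2\subset\cdots$ which are totally bounded in the Hellinger distance
$$h(\delta,\delta')=\Big[\tfrac12\int (f_\delta^{1/2}-f_{\delta'}^{1/2})^2\,d\nu\Big]^{1/2}.$$

**1.2. Remarks.** The last requirement holds whenever $\Theta$ is open in $R^m$ and $\delta\mapsto Q_\delta$ is continuous in $h$.

The efficient recursive estimates of Sakrison (1965) and of Nevel'son and Has'minskii (1972) take steps of order $1/n$ along the score. Their convergence requires global conditions, which Fabian (1978) removed by means of an auxiliary estimate. Later work introduced averaging (Polyak and Juditsky, 1992), variance reduction (Li, Mou, Wainwright and Jordan, 2020) and general moving truncations (Sharia and Zhong, 2016). Gerber and Heine (2021) treat multimodal likelihoods by Bayes updating on a moving finite set, and obtain the rate $n^{-1/2}$ up to a logarithmic factor.

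All these results concern smooth problems. If the density has a jump or a sufficiently sharp cusp, the best rate is faster than $n^{-1/2}$ and the limit distributions are not normal. The efficient estimates are then Bayes estimates, which use the whole likelihood function (Ibragimov and Has'minskii, 1981, Chapters V and VI). We ask whether their performance can be obtained recursively, and with how much memory.

**1.3. Notation, conventions.** Let $b_n$ be a nondecreasing sequence of nonnegative numbers. A *recursion with memory* $b_n$ is a sequence
$$S_n=F_n(S_{n-1},Y_n),$$
where $S_0$ is constant, $F_n$ is measurable, and $S_n$ has at most $2^{b_n}$ possible values. A *recursive estimate* is a function of $n$ and $S_n$, possibly randomized. The maps $F_n$ may depend on the family, and their description is not counted as memory.

We count bits because one exact real number can encode a whole real-valued sample. A fixed number of variables, each kept to $O(\log n)$ digits, amounts to $b_n=O(\log n)$.

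We write $B(\theta,r)=\{\delta\in\Theta: h(\delta,\theta)\le r\}$. Balls have centres in $\Theta$ and refer to $h$. The Euclidean norm is $|\cdot|$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We use the standard inequalities
$$\|Q_\delta^n-Q_{\delta'}^n\|\le (2n)^{1/2}h(\delta,\delta'),\qquad \int (dQ_\delta^n\,dQ^n_{\delta'})^{1/2}\le e^{-nh(\delta,\delta')^2}.\tag{1}$$
The letters $c$ and $C$ denote positive constants, except where $c$ is introduced as a point of $\Theta$. We put $0/0=0$. Formula (1) of item 1.3 is cited elsewhere as (1.3.1).

**1.4. Condition** (on a set $\Theta_0\subset\Theta$). The set $\Theta_0$ is contained in some $\Theta_i$. There are $D\ge1$ and $r_0>0$ such that, for $\theta\in\Theta_0$, $r\le r_0$ and $0<\varepsilon\le\frac12$, the ball $B(\theta,r)$ can be covered by at most $\varepsilon^{-D}$ balls of radius $\varepsilon r$.

**1.5. Condition.** The set $\Theta$ is bounded and open in $R^m$, $f_\delta(y)$ is jointly measurable, and for some $\alpha>0$
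$$c|\delta-\delta'|^{\alpha}\le h(\delta,\delta')^2\le C|\delta-\delta'|^{\alpha}\qquad(\delta,\delta'\in\Theta).$$

Subdividing cubes shows that this implies Assumption 1.1 with $\Theta_i=\Theta$, and Condition 1.4 with $\Theta_0=\Theta$. Regular families correspond to $\alpha=2$, cusps to $1<\alpha<2$, and jumps to $\alpha=1$.

**1.6. Remark.** Fabian's Theorem 3.2 assumes an estimating function which is $L_2$-continuous at $\theta$ and whose mean has a nonsingular differential there. It also assumes a consistent gain matrix, and an auxiliary estimate converging almost surely at a known rate. The conclusion is asymptotic normality of a projected stochastic approximation. His Theorem 5.7 applies this to the score of a twice differentiable likelihood and obtains the limit $N(0,I(\theta)^{-1})$, where $I$ is the Fisher information.

**1.7. Remark.** Our main result is Theorem 3.2. Under Assumption 1.1, and for any memory with $b_n/\log n\to\infty$, it provides a recursion from whose state the distribution of the entire sample can be recovered asymptotically. The recovery is valid on every set satisfying Condition 1.4, which may be a single point. Consequently, every estimate based on the full sample has a randomized recursive counterpart with the same limit distributions there. No derivatives and no auxiliary estimate are assumed. Under Condition 1.5, Theorem 3.4 gives a nonrandomized recursive estimate equivalent to the Bayes estimate.

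The memory is larger than $O(\log n)$ by a factor which may grow arbitrarily slowly. Theorem 4.6 shows that this factor is unavoidable. For the cusp families of Assumption 4.3, every recursion with $O(\log n)$ bits is inefficient at every parameter value. Thus Fabian's theorem has no extension to these families that keeps a fixed number of variables of logarithmic precision.

Section 2 constructs preliminary estimates. Section 3 contains the recursion and Section 4 the lower bound. Section 5 treats special cases, including jumps, and compares the methods with earlier ones.

## 2. Preliminary estimates

**2.1. Notation.** Let $i\ge1$, $c\in\Theta$ and $r>0$. Take the least $\varepsilon\in\{1,\frac12,\dots,2^{-i}\}$ for which $B(c,r)$ can be covered by at most $2^i$ balls of radius $\varepsilon r$. Let $\mathcal N_i(c,r)$ be the list of centres of one such covering, omitting centres outside $B(c,2r)$.

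Fix also a nonempty finite list $\mathcal N_i$ which comes within $2^{-i}/80$ of every point of $\Theta_i$. Put $k_i=\max(2^i,|\mathcal N_1|,\dots,|\mathcal N_i|)$.

Suppose Condition 1.4 holds, $\theta\in\Theta_0$, $h(c,\theta)\le2r$ and $3r\le r_0$. Then $B(c,r)\subset B(\theta,3r)$. Hence, for all large $i$,
$$\text{each point of }B(c,r)\text{ is within }\varepsilon_ir\text{ of }\mathcal N_i(c,r),\qquad \varepsilon_i=6\cdot2^{-i/D}.\tag{1}$$

**2.2. Lemma.** *Let $\mathcal N\subset\Theta$ be a finite list and $0<r\le1$. There is a rule which selects $c\in\mathcal N$ from $M$ observations, using $|\mathcal N|^2$ integer counters bounded by $200M/r^2$, with the following property. If $\delta$ is within $r/40$ of $\mathcal N$, then*
$$P_\delta\{h(c,\delta)>r/2\}\le|\mathcal N|\exp(-Mr^2/640).$$

*Proof.* For $a,b\in\mathcal N$ let $q=(f_b-f_a)/(f_a+f_b)$. Let $\tilde q$ be $q$ rounded towards zero to a multiple of $r^2/200$. Say that $a$ beats $b$ if $\sum_t\tilde q(Y_t)<0$. Two points cannot beat each other. Select the first point that beats all points at distance at least $r/4$ from it, or the first point of the list if there is none.

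Let $h(a,\delta)\le r/40$ and $h(a,b)\ge r/4$. Put $\Delta=\int q^2(f_a+f_b)\,d\nu$. Then
$$\Delta\ge2h(a,b)^2\ge r^2/8,\qquad E_aq=-\Delta/2,\qquad E_aq^2\le\Delta.$$
The $L_2(\nu)$ norm $e$ of $f_\delta^{1/2}-f_a^{1/2}$ is at most $\Delta^{1/2}/10$. Since $|q|\le1$,
$$|E_\delta q-E_aq|\le2e\Delta^{1/2}+e^2\le0.21\Delta,\qquad E_\delta q^2\le(\Delta^{1/2}+e)^2\le1.21\Delta.$$
Rounding changes $q$ by at most $\Delta/25$, so $E_\delta\tilde q\le-\Delta/4$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $E_\delta e^{\tilde q/10}\le1-\Delta/80$. Thus $a$ fails to beat $b$ with probability at most $\exp(-Mr^2/640)$.

If $a$ beats all such $b$, the selected point is within $r/4$ of $a$, and hence within $r/2$ of $\delta$. ∎

**2.3. Lemma.** *Let $p\ge i\ge1$ and $N$ be integers. Let $J$ be the largest integer with $2560\,p\,4^J\le N$, and suppose $2^J\ge2k_i$. There is an estimate $c$, computed recursively from $N$ observations with at most $Ck_i^2\log N$ bits ($C$ absolute), with the following property. If $\Theta_0$ satisfies Condition 1.4 and $i\ge i_0(\Theta_0)$, then*
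$$P_\delta\{h(c,\delta)>51(p/N)^{1/2}\}\le3e^{-p}$$
*whenever $h(\delta,\theta)\le(p/N)^{1/2}$ for some $\theta\in\Theta_0$.*

*Proof.* Use stages $j=i,\dots,J$. Stage $j$ applies Lemma 2.2 with $r=2^{-j}$ to
$$M_j=640\cdot4^j(2p+J-j)$$
fresh observations. Their total number is at most $2560\,p\,4^J\le N$. The first stage uses the list $\mathcal N_i$. A later stage uses $\mathcal N_i(c',2^{-j})$, where $c'$ is the previous selection. The last selection is $c$.

A selection is stored as the sequence of list indices leading to it. This takes at most $\log_2k_i+iJ$ bits. There are at most $k_i^2$ counters at a time, each bounded by $N^2$. The memory bound follows.

Choose $i_0$ so that, for $i\ge i_0$, we have $\Theta_0\subset\Theta_i$, $3\cdot2^{-i}\le r_0$, $\varepsilon_i\le1/40$, and (2.1.1) holds. Since $h(\delta,\theta)\le2^{-J}/50$ and $J>i$, the point $\delta$ is within $2^{-i}/40$ of $\mathcal N_i$. If stage $j-1$ succeeds, then $h(c',\delta)\le2^{-j}$ and $h(c',\theta)\le2\cdot2^{-j}$. By (2.1.1), Lemma 2.2 then applies to stage $j$. The probability that some stage fails is at most
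$$k_ie^{-(2p+J-i)}+2^ie^{-2p}\sum_{l\ge0}e^{-l}\le3e^{-p}.$$
Otherwise $h(c,\delta)\le2^{-J-1}\le51(p/N)^{1/2}$. ∎

## 3. A recursion without differentiability

**3.1. Construction.** Let Assumption 1.1 hold and let $b_n/\log n\to\infty$. We use integers $n_s$ and $p_s$ with
$$p_0=2,\qquad p_s\le p_{s+1}\le p_s+1,\qquad p_s\to\infty,\qquad n_{s+1}=p_s^2n_s.$$
Their choice is completed below. Put
$$\rho_s=150(p_s/n_s)^{1/2},\qquad \tau_s=n_{s+2}^{-2}.$$

For $s\ge1$, compute $c_s$ from the observations with $n_{s-1}<t\le n_s$ by Lemma 2.3, with $i=p=p_s$. Let $\delta_1,\dots,\delta_k$ be the points of $\mathcal N_{p_s}(c_s,\rho_s)$. Write $f_j=f_{\delta_j}$, $\bar f=k^{-1}\sum_jf_j$ and $\tau=\tau_s$. For $n_s<n<n_{s+2}$, keep $c_s$ and the integer counters
$$\Lambda_j=\sum_{t=n_s+1}^{n}\psi_j(Y_t),\qquad \psi_j=\big\lceil\tau^{-1}\log(\tau+f_j/\bar f)\big\rceil .\tag{1}$$

Thus, for $n_{s+1}\le n<n_{s+2}$, the state $S_n$ consists of $c_s$, $c_{s+1}$, their two sets of counters, and the unfinished computation of $c_{s+2}$. We have $p_s\le s+2$ and $n_s\ge4^s$, so each counter in (1) takes $O(\log n)$ bits. The whole state takes at most $Ck_{p_{s+2}}^2\log n$ bits, with $C$ absolute.

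Choose $n_0$ large and store nothing before time $n_0$. Increase the level $p_s$ only when the memory bound for the new level is at most $b_n$ at all relevant later times, and the size requirement of Lemma 2.3 is met. Since $b_n/\log n\to\infty$, each increase eventually becomes possible. We obtain a recursion with memory $b_n$.

Two consequences of the construction will be used. First,
$$n\rho_s^2=O(p_s^5)\quad\text{and}\quad n_s/n\le p_s^{-2}\qquad(n_{s+1}\le n<n_{s+2}).\tag{2}$$
Secondly, the functions $g_j=e^{\tau\psi_j}\bar f$ satisfy
$$f_j\le g_j\le e^\tau(f_j+\tau\bar f),\qquad \int g_j\,d\nu\le1+3\tau.\tag{3}$$

**3.2. Theorem.** *Let Assumption 1.1 hold and let $b_n/\log n\to\infty$. From the state $S_n$ of Construction 3.1 one can generate, by a randomization not depending on the parameter, a sample $Y^*=(Y_1^*,\dots,Y_n^*)$ such that*
$$\sup_{\theta\in\Theta_0}\ \sup_{\delta\in B(\theta,Kn^{-1/2})}\big\|\mathcal L_\delta(Y^*)-Q_\delta^n\big\|\to0\tag{1}$$
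*for every $K$ and every $\Theta_0$ satisfying Condition 1.4. The recursion and the randomization do not depend on $K$ or $\Theta_0$.*

*Proof.* Let $n_{s+1}\le n<n_{s+2}$ and $M=n-n_s$. Given $S_n$, generate two independent parts.

The first $n_s$ terms are a sample from $Q_{c_{s+1}}$. The last $M$ terms have the conditional distribution of a sample of size $M$ from $\bar f$, given that its counters (3.1.1) equal the stored ones. Here $\bar f$ and the counters are those belonging to $c_s$. The counters have finitely many values, so this conditioning is elementary. On values of probability zero use any fixed distribution.

Take $\theta,\delta$ as in (1). All bounds below are uniform in these points. For large $s$, Lemma 2.3 shows that each of the inequalities
$$h(c_s,\delta)\le\rho_s/2,\qquad h(c_{s+1},\delta)\le\rho_{s+1}/2\tag{2}$$
fails with probability at most $3e^{-p_s}$.

Replace the first part of $Y^*$ by a sample from $Q_\delta$ independent of everything else. By (1.3.1), this changes the distribution of $Y^*$ by at most
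$$3e^{-p_s}+(2n_s)^{1/2}\rho_{s+1}=O(p_s^{-1/2}).$$
It remains to compare the distribution of the second part with $Q_\delta^M$.

Condition on a value of $c_s$ satisfying (2). The last $M$ observations are independent of $c_s$. By (2.1.1), there is a $j$ with $h(\delta,\delta_j)\le\varepsilon_{p_s}\rho_s$. Let $G_j$ be the probability with density proportional to $g_j$. By (3.1.3), $\|G_j-Q_{\delta_j}\|\le3\tau$.

The density of $G_j^M$ with respect to the $M$-fold product of $\bar f\,d\nu$ is a constant times $e^{\tau\Lambda_j}$. Therefore forming the counters and then regenerating the sample carries $G_j^M$ into itself. This operation does not increase total variation distances. Applied to $Q_\delta^M$, it thus produces a distribution whose distance from $Q_\delta^M$ is at most
$$2\|Q_\delta^M-G_j^M\|\le2(2n)^{1/2}\varepsilon_{p_s}\rho_s+6n\tau .$$
This tends to zero by (3.1.2), because $\varepsilon_p$ decreases exponentially in $p$. ∎

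**3.3. Remark.** Let $T_n(Y_1,\dots,Y_n)$ be any sequence of estimates. Then $T_n(Y^*)$ is a recursive estimate with memory $b_n$. On the sets in (3.2.1), the two estimates have the same limit distributions under any normalization. Their risks differ by $o(1)$ for uniformly bounded loss functions, even if these depend on $n$.

For Bayes estimates under Condition 1.5 the randomization can be avoided. Let $n_{s+1}\le n<n_{s+2}$. Partition $B(c_s,\rho_s)$ into Borel sets $A_j$ by assigning each point to the first $\delta_j$ nearest to it in $h$. With the counters belonging to $c_s$, put
$$\theta_n=\frac{\sum_je^{\tau\Lambda_j}\int_{A_j}\delta\,d\delta}{\sum_je^{\tau\Lambda_j}\int_{A_j}d\delta}.\tag{1}$$

**3.4. Theorem.** *Let Condition 1.5 hold and let $b_n/\log n\to\infty$. Let $\tilde\theta_n$ be the posterior mean given $Y_1,\dots,Y_n$ for the uniform prior on $\Theta$. Then the recursive estimate (3.3.1) satisfies*
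$$n^{1/\alpha}(\theta_n-\tilde\theta_n)\to0$$
*in $P_\theta$-probability, uniformly for $\theta$ in compact subsets of $\Theta$.*

*Proof.* All bounds are uniform on such a subset. Write $\delta(u)=\theta+un^{-1/\alpha}$, and call $u$ admissible if $\delta(u)\in\Theta$. Let $Z(u)$ be the likelihood ratio of $\delta(u)$ to $\theta$ based on all $n$ observations. Let $Z^\circ(u)$ be the ratio based on the last $M=n-n_s\ge n/2$ observations. Set both equal to zero for other $u$.

If $Z_*$ is either process, (1.3.1) gives, for admissible $u,v$,
$$EZ_*(u)\le1,\qquad E|Z_*(u)-Z_*(v)|\le C|u-v|^{\alpha/2},\qquad EZ_*(u)^{1/2}\le e^{-c|u|^\alpha}.\tag{1}$$
We first show that, uniformly in $n$,
$$\int_{|u|\ge x}(1+|u|)Z_*(u)\,du\to0\quad\text{in probability as }x\to\infty.\tag{2}$$

Put $A=2(m+6)/\alpha$. For an integer $l\ge1$, divide the admissible part of the shell $l\le|u|<l+1$ into at most $Cl^{m(A+1)}$ sets of diameter at most $l^{-A}$. Choose a point in each set. Replacing $Z_*$ by its values at these points changes the integral over the shell by at most $Cl^{-6}$ in mean. The change therefore exceeds $l^{-4}$ with probability at most $Cl^{-2}$.

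By the last inequality in (1), the probability that one of the chosen values exceeds $l^{-m-4}$ is at most a power of $l$ times $Ce^{-cl^\alpha}$. Outside these two events, the integral of $Z_*$ over the shell is at most $Cl^{-4}$. Summing over $l$ proves (2).

It follows from (1) and (2) that $\int(1+|u|)Z$ is bounded in probability. Also $Z(0)=1$, so the integral of $Z$ over $|u|\le\varepsilon$ is at least half the volume of this set, except with probability $C\varepsilon^{\alpha/2}$. Hence $1/\int Z$ is bounded in probability.

By independence and (1.3.1),
$$E|Z(u)-Z^\circ(u)|\le C(n_s/n)^{1/2}|u|^{\alpha/2}.$$
Together with (2), this gives
$$\int(1+|u|)|Z-Z^\circ|\,du\to0\quad\text{in probability.}\tag{3}$$

Define $\hat Z(u)=\prod_{n_s<t\le n}g_j(Y_t)/f_\theta(Y_t)$ if $\delta(u)\in A_j$, and $\hat Z(u)=0$ outside the window $\{u:\delta(u)\in B(c_s,\rho_s)\}$. With probability tending to one, $h(c_s,\theta)\le\rho_s/2$. On this event the window contains any prescribed bounded set when $n$ is large. By (3.1.2), it lies in $|u|\le Cp_s^{5/\alpha}$.

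For $u$ in the window, (3.1.3), (2.1.1) and (1.3.1) yield
$$E\big[\,|\hat Z(u)-Z^\circ(u)|\ \big|\ c_s\big]\le(1+3\tau)^M-1+2(2n)^{1/2}\varepsilon_{p_s}\rho_s .$$
The right side tends to zero faster than any power of $1/p_s$. Integrate over the window, and use (2) outside it. With (3), we obtain $\int(1+|u|)|\hat Z-Z|\to0$ in probability.

In particular $\int\hat Z>0$ with probability tending to one, and then
$$n^{1/\alpha}(\theta_n-\theta)=\frac{\int u\hat Z}{\int\hat Z},\qquad n^{1/\alpha}(\tilde\theta_n-\theta)=\frac{\int uZ}{\int Z}.$$
The assertion follows. ∎

## 4. The memory required at a cusp

**4.1. Remark.** The lower bound has two ingredients. Tracking $d$ sums accurately requires of order $d\log n$ bits. At a cusp, an efficient estimate forces the recursion to track the log likelihood at arbitrarily many points. We begin with the first fact, whose proof adapts the information argument of Braverman, Garg and Woodruff (2020).

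We use two standard properties of mutual information $\mathcal I$, measured in bits. It is lower semicontinuous under weak convergence of the joint distribution (Posner, 1975). If $U$ is standard normal in $R^d$, then
$$\mathcal I(U;U')\ge\tfrac d2\log_2\big(d/E|U-U'|^2\big)\tag{1}$$
for every $U'$ (Cover and Thomas, 2006, Chapter 10).

**4.2. Lemma.** *Fix $d$ and $\beta\in(0,1)$. For each $n$ in an infinite set, let $V_1,\dots,V_n$ be independent and identically distributed. Let $\xi_t=\xi(V_t)\in R^d$ have mean zero and identity covariance, with $\sup|\xi|^2=o(n^\beta)$. Let $S_0$ be constant and let $S_t=F_t(S_{t-1},V_t)$ have at most $2^b$ values. The distributions, the maps and $b$ may depend on $n$. Put $\Sigma_t=\xi_1+\dots+\xi_t$. If*
$$E|\Sigma_n-E(\Sigma_n\mid S_n)|^2\le dn/100\tag{1}$$
*for these $n$, then $\liminf b/\log_2n\ge d(1-\beta)/4$.*

*Proof.* Put $A_t=E(\Sigma_t\mid S_t)$ and $e_t=A_{t-1}+\xi_t-A_t$. Since $A_{t-1}+\xi_t=E(\Sigma_t\mid S_{t-1},V_t)$, we have $E(e_t\mid S_t)=0$. By independence,
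$$E(e_t\mid S_t,V_{t+1},\dots,V_n)=0.$$
Every later $e_{t'}$ is a function of these conditioning variables, so the $e_t$ are orthogonal. Their sum is $\Sigma_n-A_n$. Thus $\sum_tE|e_t|^2\le dn/100$.

Let $T$ minimize $\sum_{j\le t}E|e_j|^2-dt/50$ over $0\le t\le n$. The minimum is at most $-dn/100$, so $T\ge n/2$. Minimality also gives
$$\sum_{T-w<t\le T}E|e_t|^2\le dw/50\qquad(0\le w\le T).\tag{2}$$

Put $w_r=16^r\lceil n^\beta\rceil$, and let $L$ be the largest $r$ with $w_r\le n/2$. Then $L\sim\frac14(1-\beta)\log_2n$. For $1\le r\le L$, consider the block $T-w_r<t\le T-w_{r-1}$, and define
$$U_r=\frac{\Sigma_{T-w_{r-1}}-\Sigma_{T-w_r}}{(15w_{r-1})^{1/2}},\qquad U_r'=\frac{A_T-A_{T-w_r}}{(15w_{r-1})^{1/2}}.$$
The difference of the numerators consists of the last $w_{r-1}$ terms $\xi_t$ and the last $w_r$ terms $e_t$ up to time $T$. By (2),
$$E|U_r-U_r'|^2\le\tfrac2{15}\big(d+\tfrac{16}{50}d\big)<d/5.$$

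For all large $n$, we have $\mathcal I(U_r;U_r')\ge d$ for every $r$. Otherwise, take a weak limit along a sequence of exceptions. Its first component is standard normal by Lindeberg's theorem. Its mean square difference is at most $d/5$, and its mutual information is at most $d$. This contradicts (4.1.1).

The observations in block $r$ are independent of those preceding the block. Moreover, $U_r'$ is a function of $S_T$ and those preceding observations. Hence the conditional mutual information between $S_T$ and block $r$, given the preceding observations, is at least $\mathcal I(U_r;U_r')$. By the chain rule, the entropy of $S_T$ is at least $dL$. Thus $b\ge dL$. ∎

**4.3. Assumption.** The set $\Theta$ is a bounded open interval and $f_\delta(y)=f(y-\delta)$. Here $f$ is a Lebesgue probability density of the form
$$f(y)=\exp\{-a|y|^\kappa-w(y)\},\qquad a\ne0,\quad 0<\kappa<\tfrac12,$$
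with $w$ Lipschitz on $R$. An example is a constant times $\exp(-|y|^\kappa)$; see Prakasa Rao (1968).

Under this assumption we use the notation
$$\alpha=2\kappa+1,\qquad \sigma^2=a^2f(0)\int(|y-1|^\kappa-|y|^\kappa)^2dy,\qquad \varphi_n=(\sigma^2n)^{-1/\alpha}.$$
Under $P_\delta$, put
$$X_n(u)=\sum_{t\le n}\log\frac{f(Y_t-\delta-u\varphi_n)}{f(Y_t-\delta)}.$$
Its distribution does not depend on $\delta$. Write $X_n=X_{n1}+X_{n2}$, where $X_{n1}$ contains the first $\lfloor n/2\rfloor$ terms.

Let $W$ be fractional Brownian motion on $R$, with $W(0)=0$ and $E(W(u)-W(v))^2=|u-v|^\alpha$. Let $X_1,X_2$ be independent copies of $2^{-1/2}W(u)-|u|^\alpha/4$, and put $X=X_1+X_2$. For an interval $J$ and a continuous function $x$, put
$$\zeta_J(x)=\int_Jue^{x(u)}du\Big/\int_Je^{x(u)}du,\qquad \zeta=\zeta_R,$$
whenever the integrals converge. The space $C(R)$ carries the topology of locally uniform convergence.

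**4.4. Lemma.** *Under Assumption 4.3, Condition 1.5 holds, and $(X_{n1},X_{n2})\to(X_1,X_2)$ in distribution in $C(R)^2$. Moreover, $\int(1+|u|)e^{X(u)}du<\infty$ almost surely, and $E\zeta(X)^2<\infty$.*

*Proof.* The density $f$ is bounded, since it is integrable and $\log f$ is uniformly continuous. Put $\ell_\delta(y)=\log f(y-\delta)-\log f(y)$, and take expectations with respect to $f$. For $|\delta|\le1$ we have $|\ell_\delta|\le C|\delta|^\kappa$.

The substitution $y=\delta x$ and dominated convergence give $E\ell_\delta^2\sim\sigma^2|\delta|^\alpha$ as $\delta\to0$. The contribution of $w$ is negligible, since its $L_2$ norm is $O(|\delta|)$ and $\alpha<2$. Using $Ee^{\ell_\delta}=1$ and $f(y-\delta)/f(y)=1+O(|\delta|^\kappa)$, we obtain, as $\delta,\delta'\to0$,
$$E\ell_\delta\sim-\tfrac12\sigma^2|\delta|^\alpha,\qquad E(\ell_\delta-\ell_{\delta'})^2\sim\sigma^2|\delta-\delta'|^\alpha,\qquad h(\delta,0)^2\sim\tfrac18\sigma^2|\delta|^\alpha .$$
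The last relation gives Condition 1.5, because $h(\delta,0)$ is continuous and positive for $\delta\ne0$.

The first two relations give locally uniform convergence of the means and, by Lindeberg's theorem, convergence of the finite-dimensional distributions. On bounded sets, the increments of the centred processes have variance at most $C|u-v|^\alpha$. As $\alpha>1$, Kolmogorov's criterion gives tightness.

The process $X$ is distributed as $W(u)-|u|^\alpha/2$. Apply the Gaussian tail bound to $W$ at the integers and to the supremum of its increments on each unit interval. For large $z$, outside an event of probability $Ce^{-cz^\alpha}$, we obtain
$$X(u)\le-|u|^\alpha/4\quad(|u|\ge z),\qquad X(u)\ge-z^\alpha/8\quad(|u|\le1).$$
These inequalities imply that the integral converges and that $|\zeta(X)|\le z+1$. ∎

**4.5. Lemma.** *The covariance matrix of $X_1(1),\dots,X_1(d)$ is nonsingular for every $d$. Suppose $X_1^\circ$ has the distribution of $X_1$, the pair $(X_1,X_1^\circ)$ is independent of $X_2$, and*
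$$\zeta(X_1+X_2)=\zeta(X_1^\circ+X_2)\quad\text{almost surely.}\tag{1}$$
*Then $X_1=X_1^\circ$ almost surely.*

*Proof.* The covariance of $W$ has the spectral representation
$$EW(u)W(v)=c\int(e^{iu\omega}-1)(e^{-iv\omega}-1)|\omega|^{-1-\alpha}d\omega .$$
The functions $e^{ij\omega}-1$, $j=1,\dots,d$, are linearly independent. This proves the first assertion.

Let $g$ be smooth, with compact support and $g(0)=0$. Then $g(u)=\int(e^{iu\omega}-1)\hat g(\omega)\,d\omega$, with $\int|\hat g|^2|\omega|^{1+\alpha}d\omega<\infty$. Thus $g$ belongs to the Cameron–Martin space of $W$, and $X_2+g$ has a distribution equivalent to that of $X_2$. By independence, (1) remains true when $\lambda g$ is added to both arguments, simultaneously for all integers $\lambda$.

Take distinct nonzero rationals $v,v'$. Let $g$ be the sum of two translates of one smooth nonnegative bump with a unique maximum, so that the maxima are at $v$ and $v'$. Choose the supports disjoint and away from zero. If $x$ is continuous and $\int(1+|u|)e^x<\infty$, then
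$$\zeta(x+\lambda g)\to\frac{ve^{x(v)}+v'e^{x(v')}}{e^{x(v)}+e^{x(v')}}\qquad(\lambda\to\infty).$$
Indeed, the total mass of $e^{x+\lambda g}$ tends to infinity and concentrates at $v$ and $v'$, where the two bumps have the same shape.

The limit determines $x(v)-x(v')$. Hence $X_1-X_1^\circ$ is almost surely constant on the nonzero rationals. It is continuous and vanishes at zero, so it vanishes identically. ∎

**4.6. Theorem.** *Let Assumption 4.3 hold and put $r^*=E\zeta(X)^2$. For a sequence of estimates $T_n$, define the local asymptotic minimax risk*
$$\mathcal R(\theta)=\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{|u|\le K}E_{\theta+u\varphi_n}\min\Big\{\Big(\frac{T_n-\theta}{\varphi_n}-u\Big)^2,\ 4K^2\Big\}.$$

*(i) Every sequence of estimates has $\mathcal R(\theta)\ge r^*$ for every $\theta$.*

*(ii) If $b_n/\log n\to\infty$, the recursive estimate (3.3.1) satisfies $\varphi_n^{-1}(\theta_n-\theta)\to\zeta(X)$ in distribution and $\mathcal R(\theta)=r^*$, for every $\theta$.*

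*(iii) For every $B<\infty$ there is a $\gamma>0$, depending only on $B$ and $f$, with the following property. If $b_n\le B\log_2n$ for infinitely many $n$, every recursive estimate with memory $b_n$ has $\mathcal R(\theta)\ge r^*+\gamma$ for every $\theta$. This remains true if the updating maps depend on the final sample size and on independent randomization at each step.*

*In particular, a recursive estimate with memory $b_n$ and $\mathcal R\equiv r^*$ exists if and only if $b_n/\log n\to\infty$.*

*Proof.* Part (i) is a standard Bayes bound, but we need its proof for (iii). Fix $K$. Let $H_n$ be the projection of $(T_n-\theta)/\varphi_n$ on $[-K,K]$. Let $\bar H_n$ be the posterior mean of $u$ for the uniform prior on this interval. Write $E_u$ for expectation under $\theta+u\varphi_n$, and $\operatorname{av}$ for the average over $|u|\le K$.

Under $\theta+u\varphi_n$ we have $\bar H_n-u=\zeta_{J(u)}(X_n)$, where $J(u)=[-K-u,K-u]$. Orthogonality of the posterior mean gives
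$$\operatorname{av}E_u(H_n-\bar H_n)^2=\operatorname{av}E_u(H_n-u)^2-\operatorname{av}E\zeta_{J(u)}(X_n)^2.\tag{1}$$
The upper limit of the first term on the right is at most $\mathcal R(\theta)$. By Lemma 4.4 and bounded convergence, the second term tends to
$$r(K)=\operatorname{av}E\zeta_{J(u)}(X)^2 .$$
Substituting $u=Ky$ and using Fatou's lemma, we get $\liminf_Kr(K)\ge r^*$. The left side of (1) is nonnegative, so (i) follows.

For (ii), use Lemma 4.4, the tail bound (3.4.2), and the boundedness in probability of $1/\int Z$ shown in that proof. They imply that $\varphi_n^{-1}(\tilde\theta_n-\theta)\to\zeta(X)$ in distribution, uniformly on compact subsets of $\Theta$. By Theorem 3.4 the same holds for $\theta_n$. Hence $\mathcal R(\theta)\le r^*$.

Suppose (iii) is false for some $B$. For each integer $K$, choose a recursive estimate satisfying the memory restriction and a point $\theta$ with $\mathcal R(\theta)\le r^*+1/K$. Restrict $n$ to values with $b_n\le B\log_2n$, and put
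$$\epsilon_K=1/K+(r^*-r(K))^+ .$$
Then $\epsilon_K\to0$. By (1), for large $n$ there is a $u_n$ with
$$|u_n|\le K/2,\qquad E_{u_n}(H_n-\bar H_n)^2\le3\epsilon_K.\tag{2}$$
Work under $\theta+u_n\varphi_n$. Regard the randomization used at each step as part of the corresponding observation.

Let $S$ be the state at time $n'=\lfloor n/2\rfloor$. Generate a second copy of the first $n'$ observations, with the same conditional distribution given $S$ and conditionally independent of the first copy. Both copies are independent of the remaining observations and of the final randomization. Let $X_{n1}^\circ$ be the process computed from the second copy.

The two copies give the same state. Continued with the same remaining observations and final randomization, they give the same $H_n$. Each resulting sample has the original distribution. Therefore (2) implies
$$E\big[\zeta_{J(u_n)}(X_{n1}+X_{n2})-\zeta_{J(u_n)}(X_{n1}^\circ+X_{n2})\big]^2\le12\epsilon_K.\tag{3}$$

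Choose $\beta\in(1/\alpha,1)$ and $d$ with $d(1-\beta)/4>B$. Let $\lambda_0>0$ be the least eigenvalue of the covariance matrix in Lemma 4.5. Centre and standardize the summands of the vector $(X_{n1}(1),\dots,X_{n1}(d))$. Their squared norms are then $O(n\varphi_n^{2\kappa})=O(n^{1/\alpha})$.

By Lemma 4.2, applied with $n'$ observations, (4.2.1) fails for all large $n$ under consideration. The mean square difference of conditionally independent copies is twice the mean conditional variance. Returning to the original coordinates, we obtain, for large $n$,
$$\sum_{j=1}^dE\big(X_{n1}(j)-X_{n1}^\circ(j)\big)^2\ge\eta,\qquad \eta=\lambda_0d/100.\tag{4}$$
The number $\eta$ does not depend on $K$.

We now take two limits. First let $n\to\infty$ along a subsequence on which $u_n$ converges and $(X_{n1},X_{n1}^\circ,X_{n2})$ converges in distribution. Such a subsequence exists because the marginals are tight. In the limit $(X_1,X_1^\circ,X_2)$, the marginals are those of 4.3 and $X_2$ is independent of the first two components. Relation (3) persists, with an interval $J_K\supset[-K/2,K/2]$, by continuity and boundedness. Relation (4) persists because the fourth moments are bounded.

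Next let $K\to\infty$ along a subsequence on which these triples converge in distribution. Their marginals are fixed. Thus the independence and (4) again persist.

To pass to the limit in (3), put
$$\pi_L(\varepsilon)=P\Big\{\sup_{J\supset[-L,L]}|\zeta_J(X)-\zeta(X)|>\varepsilon/2\Big\}.$$
By Lemma 4.4, $\pi_L(\varepsilon)\to0$ as $L\to\infty$. Both sums in (3) have, in the first limit, the distribution of $X$. The functional $\zeta_{[-L,L]}$ is continuous. The final triple therefore satisfies
$$P\big\{|\zeta_{[-L,L]}(X_1+X_2)-\zeta_{[-L,L]}(X_1^\circ+X_2)|>3\varepsilon\big\}\le2\pi_L(\varepsilon).$$
Letting $L\to\infty$ and then $\varepsilon\to0$, we obtain (4.5.1). By Lemma 4.5, $X_1=X_1^\circ$ almost surely. This contradicts (4). ∎

## 5. Special cases and comparisons

**5.1. Remark.** *Regular families.* Let $\Theta$ be open in $R^m$ and let $\delta\mapsto Q_\delta$ be continuous in $h$. Assume that $\inf\{h(\delta,\theta):|\delta-\theta|>\varepsilon\}>0$ for every $\varepsilon>0$. These requirements take the place of the auxiliary estimate.

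Suppose also that, near $\theta$, $f_\delta(y)$ is positive and continuously differentiable in $\delta$ and $I(\delta)$ is bounded, and that $I(\theta)$ is nonsingular. These local requirements follow from the hypotheses of Fabian's Theorem 5.7.

Integrating the derivative of $f_\delta^{1/2}$ along segments gives $h(\delta,\delta')\le C|\delta-\delta'|$ near $\theta$. Fatou's lemma gives $h(\delta,\theta)\ge c|\delta-\theta|$ near $\theta$. Hence Condition 1.4 holds with $\Theta_0=\{\theta\}$. By Remark 3.3, the limit $N(0,I(\theta)^{-1})$ is attained recursively whenever a full-sample estimate attains it.

Where Fabian's procedure applies, it is simpler than ours and stores less. The gain here is in the range of families covered, and in the recovery of the whole experiment.

**5.2. Remark.** *Several rates.* Let $\Theta\subset R^m$ be bounded. Suppose $h(\delta,\delta')$ is comparable to $\sum_l\omega_l(|\delta_l-\delta_l'|)$, where the $\omega_l$ are continuous and increasing. Suppose further that $\omega_l(\varepsilon x)\le C\varepsilon^\beta\omega_l(x)$ for some $\beta>0$ and all $\varepsilon\le1$. Subdividing rectangles verifies Condition 1.4 with $\Theta_0=\Theta$. Theorem 3.2 thus covers coordinates with different rates of convergence, including rates with logarithmic factors.

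Lemma 4.2 concerns sums of many small terms. The next result shows that the extra memory is unnecessary when the Hellinger distance comes from rare large changes in the likelihood.

**5.3. Theorem.** *Let Condition 1.5 hold. Suppose that*
$$\omega(t)=\sup_{\delta\ne\delta'}h(\delta,\delta')^{-2}\int_{\{e^{-t}f_\delta\le f_{\delta'}\le e^tf_\delta\}}(f_\delta^{1/2}-f_{\delta'}^{1/2})^2d\nu\to0\qquad(t\downarrow0).\tag{1}$$
*Then there is a recursion with memory $O(\log n)$, and a sample $Y^*$ generated from its state, such that*
$$\sup_{\theta\in\Theta}\|\mathcal L_\theta(Y^*)-Q_\theta^n\|\to0.$$

*Proof.* Modify Construction 3.1 as follows. In Lemma 2.3 keep $i=i_0(\Theta)$ fixed, and take $p=\max(p_s,i_0)$. The preliminary estimates then require $O(\log n)$ bits. Consider only large $s$, so that $p=p_s$, and write $\rho=\rho_s$.

The list $\delta_1,\dots,\delta_k$ is still $\mathcal N_p(c_s,\rho)$. Thus $k\le2^p$, and its points are at mutual distances at most $4\rho$. For $0<t\le1$ put
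$$G=\{y:\max_jf_j(y)\le e^t\min_jf_j(y)\}.$$
Set $\psi_j=0$ on $G$. Outside $G$ retain (3.1.1), with a value $\tau\le\frac12$ to be chosen. Again put $g_j=e^{\tau\psi_j}\bar f$.

Outside $G$ we have $\max_jf_j\le16t^{-2}\sum_{j,l}(f_j^{1/2}-f_l^{1/2})^2$. Consequently
$$\int_{G^c}\max_jf_j\,d\nu\le Ct^{-2}k^2\rho^2.\tag{2}$$
On $G$, $|g_j^{1/2}-f_j^{1/2}|\le\max_l|f_l^{1/2}-f_j^{1/2}|$. Outside $G$, $(g_j^{1/2}-f_j^{1/2})^2\le g_j-f_j\le3\tau\max_lf_l$. Hence
$$\int(g_j^{1/2}-f_j^{1/2})^2d\nu\le C\rho^2\big(k\,\omega(t)+\tau t^{-2}k^2\big).$$
By (3.1.2) and (1), we can choose first $t$ and then $\tau$, depending only on $p$, so that $n$ times the right side is at most $1/p$.

Normalizing $g_j^{1/2}$ at most doubles its $L_2$ distance from $f_j^{1/2}$. Thus $\|G_j^M-Q_{\delta_j}^M\|=O(p^{-1/2})$, in the notation of the proof of Theorem 3.2. That proof now applies with this bound in place of $3M\tau$.

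By (2), the expected number of the $M$ observations outside $G$, under $Q_{\delta_j}^M$, is bounded by a number $L(p)$ depending only on $p$. Stop updating the counters when more than $pL(p)$ such observations have occurred. When the preliminary estimate succeeds, $Q_\theta^M$ is within $o(1)$ of some $Q_{\delta_j}^M$. The stopping therefore has probability tending to zero, uniformly in $\theta$.

The number of bits in the stopped counters is bounded by a function of $p$ alone. Let $p_s$ increase slowly enough that this number is $O(\log n)$. ∎

**5.4. Remark.** *Jumps.* Consider a location family on a bounded open interval. Suppose its density has finitely many jumps, and at least one. On each interval determined by the jumps, let the density either vanish or have a Lipschitz logarithm. Uniform and shifted exponential densities are included.

For a small shift $\delta$, the points moved across a jump contribute an amount of order $|\delta|$ to $h^2$, and their likelihood ratios are bounded away from one. All other points contribute $O(\delta^2)$. Thus Condition 1.5 holds with $\alpha=1$.

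For small $t$ and $\delta$, the integral in (5.3.1) is at most $C\min(\delta^2,t^2)\le Ct|\delta|$. For larger shifts it is at most $Ct^2$, while $h$ is bounded below. Hence Theorem 5.3 applies. A jump permits a faster rate of estimation than a cusp, yet efficiency at a jump requires less memory.

**5.5. Remark.** *Earlier methods.* Condition 1.4 is a dimension restriction of the kind introduced by Le Cam (1973). Estimation by robust tests on Hellinger nets is due to him and to Birgé (1983). The bounded statistic in Lemma 2.2 appears in Suresh (2021).

Localization by a preliminary estimate, followed by reduction to finitely many likelihood ratios, is also Le Cam's method (see Le Cam, 1986). Replacing missing observations by simulated ones goes back to Le Cam (1974). Section 3 combines these devices so that they work in one pass, at all sample sizes, and within any memory for which $b_n/\log n\to\infty$.

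The tail argument in Theorem 3.4, the limit process at a cusp, and the efficiency of full-sample Bayes estimates belong to the theory of Ibragimov and Has'minskii (1981). The criterion in Theorem 4.6 is that of Hájek (1972).

Memory-limited inference is surveyed by Berg, Ordentlich and Shayevitz (2024). Braverman, Garg and Woodruff (2020) prove logarithmic memory bounds for sums of coin tosses. Wu, Wang and Deng (2026) determine the minimax rate for a normal mean under a bound on the number of states. They also obtain a Fisher information bound closely related to the Gaussian case of Lemma 4.2. The additional step in Theorem 4.6 is that efficient estimation of one real parameter forces the recursion to track arbitrarily many sums.

We have not determined how the best constant $\gamma$ in that theorem decreases with $B$.
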